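# Reversal without Surprise: Agenda Control under Second-Order Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents predict a binary outcome by its frequency in similar cases, and choose the binary variables that define similarity by leave-one-out error. We ask what can be achieved by someone who decides only which cases come up, possibly marking them with new binary labels, when every case turns out as the agents expected. We start from an established convention: all its variables are clearly relevant, and each type of case has a strict majority outcome and at least two exceptions. We prove a dichotomy. Either no such agenda changes the convention, or agendas can replace it by any other. The latter holds exactly when some coarser notion of similarity, one degenerate kind aside, has a squared error below the number of exceptions. After $n$ cases, $O(\log n)$ labels then suffice. For large, uniformly sampled histories with independent noise and at least two variables, the criterion becomes an explicit noise threshold, never above $1/4$, and order $\log n$ labels are necessary. With any fixed finite set of variables, every infinite agenda of this kind eventually settles.

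## 1 Introduction

### 1.1 A Motivating Example

Suppose that claims of a certain kind tend to succeed in court when two conditions both hold, and to fail otherwise. Each of the four possible situations has come up 100 times. In each, 78 cases followed the rule and 22 did not.

From now on the court decides every case as most similar cases were decided. It learns what "similar" means from the record, by asking which attributes would have predicted past decisions best. A litigant would like a different rule. She cannot affect any decision, and she brings only cases whose outcome is clearly indicated by precedent. She can choose their order, and she can give them incidental features that have not appeared before. Can she change the law?

If similarity were fixed, she could not, since each new case would join a majority and enlarge it. When similarity is learnt, she can obtain any of the sixteen possible rules, including the exact opposite of the present one. The new rule will govern ordinary cases, which carry none of her incidental features. Yet with 20 exceptions in each situation rather than 22, she could change nothing, however many cases and features she used.

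### 1.2 Confirmation and Change

The learning process in this example is the *second-order induction* of Argenziano and Gilboa (2018a,b). They show that one unexpected outcome can change the similarity function, and they interpret the war in Chechnya as a contest over what will later count as similar. We ask whether a party to such a contest needs any unexpected outcomes.

She may not, because confirming a rule can worsen its score. A class with 78 conforming cases and 22 exceptions has a leave-one-out squared error of about 17.5. The error is below 22 because the prediction allows for exceptions. As confirmations accumulate, the prediction approaches certainty and the error approaches 22. Meanwhile, a cruder classification may be shielded from this effect, if it assigns the new cases to classes of their own.

This suggests comparing the *squared error of a rival* with the *number of exceptions to the incumbent*. Theorem 1 shows that, for established conventions, this comparison decides the matter. If it favors the incumbent, nothing changes. If it favors a rival, by however little, every convention can be reached. We then determine the order of the number of new variables needed, translate the criterion into a noise threshold, and show that finitely many variables cannot sustain reversals forever.

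### 1.3 Related Literature

Empirical similarity was introduced by Gilboa, Lieberman, and Schmeidler (2006). We use the binary model of Argenziano and Gilboa (2018a,b), whose application to coordination games and sunspots is developed in Argenziano and Gilboa (2023). The results on precedents and reputation in Argenziano and Gilboa (2018a) concern one variable and given outcomes. Here the outcomes are generated by the agents' own predictions, and the reversals in Theorem 1 require at least two variables in the original convention. Spiegler and Waizmann (2026) study cross-validated model selection with endogenous data, as a static equilibrium concept.

The conclusion that control of the agenda can lead anywhere is modeled on McKelvey's (1976) theorem for majority voting. The closest work on case selection is Dutz, Shao, Blum, and Cohen (2026). They characterize the rules that a litigant can teach to nearest-neighbor and support-vector learners, with cases decided by a higher court that has its own fixed rule. Our litigant has no such outside source of outcomes. In Baker and Mezzetti (2020), advocates persuade a judge through chains of analogies.

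In machine learning, Xiao et al. (2015) attack feature selection by poisoning training data. Carlini (2021) shows experimentally that a learner who trains on its own guesses can be misled by a path of unlabeled examples. The idea of exploiting a learner's own predictions is thus not new. To our knowledge, the question has not been posed for second-order induction, and the exact criterion and the dichotomy have no counterpart in this work.

Section 2 presents the model and Section 3 the results. Section 4 discusses their scope. Proofs are in the Appendix.

## 2 The Model

### 2.1 Empirical Similarity

There is a finite set of binary variables, $M=K\cup Z$. The variables in $K=\{1,\dots,k\}$ are *fundamentals*. Those in $Z$ are *labels*, which have been equal to 0 throughout the initial history. A *type* is a pair $(x,U)$, where $x\in\{0,1\}^K$ and $U\subseteq Z$ is the set of labels equal to 1. A *case* $(x,U,y)$ adds an outcome, which is a success ($y=1$) or a failure ($y=0$). A *database* is a finite list of cases.

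A set $J\subseteq M$ divides types into *bins*, according to their values on $J$. It estimates the probability of success at a type by the frequency of successes in that type's bin, and by $1/2$ if the bin is empty.

The set $J$ is evaluated by predicting each case from all the others. A bin with $a$ cases of one outcome and $b$ of the other contributes the squared error

$$
S(a,b)=\frac{ab(a+b)}{(a+b-1)^2}\quad (a+b\ge2),\qquad S(1,0)=S(0,1)=\tfrac14,\qquad S(0,0)=0 .
$$

We call this the *cost* of the bin, and write $SSE(J)$ for the sum over bins. An *empirical similarity* is a minimizer of $SSE$ that has no other minimizer as a subset. Thus, in line with Argenziano and Gilboa (2018a), agents do not retain variables that contribute nothing.

### 2.2 Confirming Agendas

**Definition 1** A case $(x,U,y)$ is *confirming* for a database if, under every empirical similarity, its bin contains strictly more cases with outcome $y$ than with outcome $1-y$. A *confirming agenda* is a sequence of cases, each of which is confirming for the database that includes its predecessors.

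The agenda setter therefore chooses types only. She cannot exploit disagreement among empirical similarities, or the indifference of agents who have no relevant experience. In the revolution game of Argenziano and Gilboa (2018a), players revolt when success is more likely than not. Along a confirming agenda, their Similarity-Nash play is unique in every period, and the more likely outcome always occurs.

A *convention* is a function $\psi:\{0,1\}^K\to\{0,1\}$. An agenda *installs* $\psi$ if, once it is completed, every sequence of unlabeled cases of the form $(x,\varnothing,\psi(x))$ is a confirming agenda. The convention then sustains itself on ordinary cases, in whatever order they arrive.

### 2.3 Established Conventions

The initial database $B$ consists of $n$ unlabeled cases. For $H\subseteq K$, let $\sigma(H)$ denote $SSE(H)$ computed on $B$.

**Definition 2** The database $B$ *establishes* the convention $\varphi$ if:

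(i) at each $x$ there are $a_x$ cases with outcome $\varphi(x)$ and $b_x$ with the other outcome, where $a_x>b_x\ge2$;

(ii) $\varphi$ depends on every variable in $K$;

(iii) $\sigma(H)>\sigma(K)+2^{k+1}$ for every $H\subsetneq K$.

The margin in (iii) does not grow with $n$. As we show below, all three conditions are typically met by large noisy samples of a convention that depends on all its variables. Denote the number of *exceptions* by

$$E=\sum_x b_x .$$

A variable $j$ is *decisive* if changing $x^j$ changes $\varphi(x)$ at every $x$. A *rival* is any proper subset of $K$, other than a set $K\setminus\{j\}$ with $j$ decisive.

## 3 The Power of the Agenda

### 3.1 A Dichotomy

**Theorem 1** *Let $B$ establish $\varphi$.*

*(i) Suppose that $\sigma(H)\ge E$ for every rival $H$. Then, for any number of labels, every case $(x,U,y)$ of every confirming agenda has $y=\varphi(x)$, and every empirical similarity along the agenda contains $K$.*

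*(ii) Suppose that $\sigma(H)<E$ for some rival $H$. Then every convention can be installed by a finite confirming agenda that uses at most $3\log_2 n+O(\log\log n)$ labels. The implied constant is absolute.*

With one fundamental there are no rivals, so an established convention is always immune. With two, both possibilities occur. In the example of Section 1.1 the best rival retains one variable, and we have:

| Exceptions per type | $\sigma(K)$ | Best rival's error | $E$ | Conventions that can be installed |
|---|---|---|---|---|
| 20 | 65.30 | 82.83 | 80 | only $\varphi$ |
| 22 | 70.03 | 85.17 | 88 | all sixteen |

Part (ii) requires more than bringing the rival to power. The rival's advantage may be minute, whereas reversing a large majority requires agents to accept a classification with a large error. The proof uses the rival once, to generate outcomes that contradict $\varphi$ in labeled cases. These outcomes are arranged so as to prepare a succession of similarity functions. Each is undermined by confirmations and gives way to one with a larger error. The errors grow geometrically, so that after $O(\log n)$ changes the original data can be outweighed.

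### 3.2 How Many Labels Are Needed?

The next result applies to any database.

**Proposition 1** *Suppose that there are $m$ variables in all, and that some type has $a$ cases with outcome $y$ and $b<a$ with the other outcome. If*

$$\frac{(a-b)^2}{a+b}>6\cdot2^m,$$

*then every minimizer of $SSE$ gives $y$ a probability above $1/2$ at that type. This remains so along every confirming agenda.*

Each additional variable thus doubles the evidence required by this guarantee. For noisy histories, the proposition shows that the logarithmic order in Theorem 1 cannot be improved.

The *influence* of variable $j$ on $\varphi$ is the fraction of the points $x$ at which changing $x^j$ changes $\varphi(x)$. This is the familiar Banzhaf measure of voting power.

**Corollary 1** *Fix $k\ge2$, a convention $\varphi$ that depends on all its variables, and $\varepsilon\in(0,1/2)$. Let $\eta$ be the smallest influence of a variable on $\varphi$, and let*

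$$\varepsilon^*=\frac{\sqrt\eta}{2+2\sqrt\eta}\ \le\ \frac14 .$$

*Let $B$ consist of $n$ independent cases, with $x$ uniform and with $y\ne\varphi(x)$ with probability $\varepsilon$, independently of $x$. With probability tending to 1 as $n\to\infty$:*

*(i) if $\varepsilon<\varepsilon^*$, no confirming agenda installs a convention other than $\varphi$;*

*(ii) if $\varepsilon>\varepsilon^*$, every convention can be installed by a confirming agenda with $O(\log n)$ labels, and installing any $\psi\ne\varphi$ in this way requires at least $\log_2n-O(1)$ labels.*

A convention is therefore only as secure as its least influential variable. For a rule that requires two conditions to hold, $\varepsilon^*\approx0.207$. For a rule that requires five, $\varepsilon^*=0.1$. Above the threshold, accumulating more of the same data raises the number of labels needed only logarithmically.

### 3.3 Every Agenda Settles

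In McKelvey's setting an agenda can cycle forever. Here it cannot, even though any destination may be reachable.

**Theorem 2** *Fix any finite set of variables and any initial database. Along every infinite confirming agenda, all but finitely many cases of each type have the same outcome.*

This does not follow from Proposition 1 alone, because a type might conceivably remain close to a tie forever. The proof shows that confirmations at such types would eventually bring the minimal error below what any classification can attain.

### 3.4 Unprecedented Cases

Confirming agendas avoid ties. Suppose instead that agents choose action 1 if and only if their estimate exceeds $1/2$, and that the outcome equals their action. A case with no precedent then fails. This gives the agenda setter additional power, even with one fundamental. We illustrate it with the history by which Argenziano and Gilboa (2018a) describe the Polish revolution.

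**Proposition 2** *Let $k=1$. Suppose that $x=0$ has $L$ failures and $W$ successes, with $L>W\ge2$, and that $x=1$ has a single case, a success. Under the rule just described, there is a sequence of types, using $\lceil\log_2L\rceil+2$ labels, that installs the convention $\psi\equiv1$. At every step all empirical similarities prescribe the same action.*

One precedent can thus be extended to the very situation in which failure has been the rule. Every labeled case in the construction is a failure. When $W/L$ is bounded away from 1, the number of labels is optimal up to an additive constant. Indeed, with fewer labels the inequality of Proposition 1 holds at $(0,\varnothing)$, and only failures are ever added there.

## 4 Discussion

### 4.1 The Source of the Effect

Under a fixed set $J$, a confirming agenda preserves every strict majority. Choosing $J$ by in-sample error would also preserve the strict majority at every observed type, since any minimizer would reproduce that type's own frequency. The reversals are due to cross-validation, which charges a classification for its small bins. An agenda setter can make the accurate classifications pay this charge many times over.

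### 4.2 Limitations

We assume that the initial history contains exceptions but that the agenda produces none. This fits a court that has begun to follow precedent strictly, or an algorithm that is retrained on its own decisions. We do not analyze an agenda setter who faces continuing noise.

The agenda setter can combine labels and fundamentals freely, and she must be patient. The agenda in Theorem 1 has length $O(2^kn^2\log n)$ when a rival's error is below $E$ by at least 1, and may be longer otherwise. We have not minimized this length, nor closed the factor of 3 between the two bounds on the number of labels. Finally, the construction uses the model's positive cost for a bin with a single case.

## 5 Appendix: Proofs

A bin is *pure* if all its cases have the same outcome. A pure bin costs $1/4$ if it is a singleton, and 0 otherwise.

**Lemma 1**

*(a) For $a+b\ge1$ we have $0\le S(a,b)-\frac{ab}{a+b}\le\frac32$, and the difference is below 1 if $a+b\ge3$. In particular, $S(a,b)\ge\frac12\min\{a,b\}$.*

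*(b) For $b\ge2$, $S(a,b)$ is strictly increasing in $a$, and $b-b^2/a<S(a,b)<b$ for $a\ge1$.*

*(c) If $a>b$, then $S(a+1,b)-S(a,b)\le\frac14-\frac1{4(a+b)}$. If also $b\le1$, the left side is at most 0.*

*(d) For $b\ge1$, $S(b+1,b)\le b/2+1$.*

**Proof:** For $\nu=a+b\ge2$, the difference in (a) is

$$\frac{ab}{\nu}\cdot\frac{2\nu-1}{(\nu-1)^2}\le\frac{\nu(2\nu-1)}{4(\nu-1)^2}.$$

The bound decreases in $\nu$, and equals $3/2$ at $\nu=2$ and $15/16$ at $\nu=3$. For $\nu=1$ the difference is $1/4$.

For $b\ge2$ and $u=a+b-1$,

$$S(a,b)=b-\frac{b(b-2)}{u}-\frac{b(b-1)}{u^2}.\tag{1}$$

This gives (b), since for $a\ge1$ the subtracted terms sum to less than $b(b-1)/u$.

By (1), the increment in (c) decreases in $a$ when $b\ge2$. At $a=b+1$ it equals

$$\frac14-\frac{5}{4(2b+1)}+\frac{(b-1)(4b+1)}{4b(2b+1)^2}<\frac14-\frac{3}{4(2b+1)},$$

which proves (c) for $b\ge2$. For $b\le1$, note that $S(a,0)$ and $S(a,1)=1+1/a$ are non-increasing in $a\ge1$. Finally, $S(b+1,b)=\frac b2+\frac34+\frac1{4b}$. □

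### Proof of Theorem 1

Write $c=\sigma(K)$. In any extension of $B$, call a bin *main* if it contains cases of $B$. A new case $(x,U,y)$ lies in a main bin of $J$ exactly when $U\cap J=\varnothing$. Main bins have at least two cases of each outcome, so adding cases never lowers their cost. Hence

$$SSE(J)\ \ge\ \sigma(J\cap K)+\text{the cost of the non-main bins of }J.\tag{2}$$

Say that a case *conforms* if $y=\varphi(x)$. As long as all new cases conform, we have two facts:

**(F1)** $SSE(K)<E$, by Lemma 1(b).

**(F2)** If $J\supseteq K$, every non-empty bin of $J$ has a strict majority for the corresponding value $\varphi(x)$.

#### Part (i)

Suppose that all new cases so far conform. We show that every minimizer $J$ contains $K$. By (F2), the next confirming case then conforms as well, and the result follows by induction.

Let $H=J\cap K\ne K$. If $H$ is a rival, (2) gives $SSE(J)\ge E>SSE(K)$. It remains to consider $H=K\setminus\{j\}$ with $j$ decisive. We show that $J\cup\{j\}$ is strictly better than $J$.

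In a non-main bin of $J$, two cases have the same outcome if and only if they have the same $x^j$. A pure bin is therefore not split by $j$. Any other bin costs at least $1/2$, and is split into two pure bins that together cost at most $1/2$.

Each main bin splits into two bins, with sizes $\nu,\nu'$ and success frequencies $f,f'$ on opposite sides of $1/2$. The split lowers the in-sample error, $\sum ab/(a+b)$, by

$$G=\sum\frac{\nu\nu'}{\nu+\nu'}(f-f')^2,$$

where the sum is over the $2^{k-1}$ main bins of $J$. Conforming cases increase the sizes and move the frequencies apart. Thus $G\ge G_0$, where $G_0$ is the corresponding sum for $B$. By Lemma 1(a) and Definition 2(iii),

$$G_0\ge\sigma(H)-\sigma(K)-2^{k-1}>2^k .$$

By Lemma 1(a) again, the split lowers the cost of the main bins by at least $G-2^k>0$.

#### Part (ii): Preliminaries

Since a rival exists, $k\ge2$ and $n\ge20$. Among the rivals that minimize $\sigma$, choose an inclusion-minimal one, $I$, and let $\rho=\sigma(I)<E$. Proper subsets of $I$ are rivals, so they have $\sigma>\rho$. Choose $p,q\in\{0,1\}^K$ that agree on $I$, with $\varphi(p)=0$ and $\varphi(q)=1$. Let $\psi$ be the target convention.

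For every rival $H$ and every $j\in K\setminus H$ there are points $x,x'$ that agree on $H$, differ at $j$, and satisfy $\varphi(x)=\varphi(x')$. We call them *twins* for $(H,j)$. If $j$ is not decisive, their existence is immediate. If it is, there is another variable $j'\in K\setminus H$. Choose $x$ at which changing $j'$ changes $\varphi$, and obtain $x'$ by changing both $j$ and $j'$. Note that $\varnothing$ is a rival.

**Constants.** Let $r$ be the least integer with $8+2^r\ge8n$, and let $s=r+3$. Define

$$\beta_i=8+2^i\ \ (1\le i\le r),\qquad \beta_{r+1}=\beta_r,\qquad\beta_{r+2}=\beta_r+4n,\qquad\beta_{s}=\beta_r+8n .$$

Then $\beta_r<16n$ and $\beta_s<24n$. Let $T=14n$.

**Labels.** There are three kinds of labels:

- a single label $g$;
- a set of *switches* $V=\{v_0,\dots,v_s\}$, in which we also write $u_0=v_{r+1}$ and $u_1=v_{r+2}$;
- a set $A=A_0\cup A_1$, made of two disjoint *blocks*, each a copy of $\{1,\dots,d\}$.

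Associate with switch $v_i$ a set of fundamentals $I_i$, where $I_0=I$, $I_{r+1}=I_{r+2}=\varnothing$, and $I_i=K$ otherwise. A *forbidden pair* consists either of two distinct switches, or of a switch $v_i$ and a variable in $K\setminus I_i$.

An *address* is a subset of $A$ formed by taking the same subset of $\{1,\dots,d\}$, of size at least 2, in both blocks. Every case below has either an address or at most one label in $A$. Consequently, if $J$ contains a block, the cases at an address share no $J$-bin with any other cases.

There are $O(\log^2 n)$ forbidden pairs and $k\le\log_2n$, so the construction will need $O(n\log^2n)$ addresses. Thus $d=\log_2n+O(\log\log n)$ suffices, and the total number of labels, $2d+s+2$, is as claimed.

Fix an integer

$$N>\max\{(24n)^2,\ n^2/(E-\rho),\ d\}.$$

Call $J$ *dead* if one of its bins contains at least $N$ cases of each outcome. A dead set has $SSE\ge N/2>T$ from then on. We write $t\times(x,U,y)$ for $t$ copies of a case.

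#### Stage 1: Making $g$ relevant

For each $x$ consider the case

$$(x,\{g\},0)\ \text{ if }\varphi(x)=0,\qquad (x,\{g\}\cup V,1)\ \text{ if }\varphi(x)=1 .$$

First add one copy of each. Then add further copies until there are $N$ of each.

During the first pass, $SSE(K)\le c+2^k/4$ by Lemma 1(c). By (2) and Definition 2(iii), every minimizer contains $K$. Under $J\supseteq K$, each new case either lies in a main bin or is a singleton. A singleton costs $1/4$, which exceeds the cost of adding it to its main bin. Thus $SSE(K)\le SSE(J)$, the only empirical similarity is $K$, and the cases are confirming.

During the repetitions, $SSE(K\cup\{g\})\le c+2^k/4$. Again every minimizer contains $K$. The relevant bins are now non-empty, so (F2) applies.

At the end, $SSE(K\cup\{g\})=c$. A set that omits a fundamental has a larger error. So does a superset of $K$ that omits $g$, because it has additional cases in the main bin of $p$. Hence $K\cup\{g\}$ is the only empirical similarity. This remains true as we add conforming cases that carry $g$, and all such cases are confirming.

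#### Stage 2: Preparing the comparison

Add the following conforming cases, all of which carry $g$. Each use of an address takes a new one.

(a) For every $j\in A$ and every $x$ with $\varphi(x)=1$, add $N\times(x,\{g,j\},1)$.

(b) At each of $4T$ addresses $\alpha$, add one case $(p,\{g\}\cup\alpha,0)$.

(c) For each $j\in K\setminus I$, take twins $x,x'$ for $(I,j)$. At each of $2T$ addresses $\alpha$, add one conforming case of type $(x,\{g\}\cup\alpha)$ and one of type $(x',\{g\}\cup\alpha)$.

(d) For each forbidden pair, add four conforming cases at each of $T$ addresses $\alpha$. For a pair $\{v_i,v_{i'}\}$, their types are $(p,\{g\}\cup\alpha\cup U)$ with $U\subseteq\{v_i,v_{i'}\}$. For a pair $\{v_i,j\}$, take twins $x,x'$ for $(I_i,j)$, and use the types $(x,\{g\}\cup\alpha\cup U)$ and $(x',\{g\}\cup\alpha\cup U)$ with $U\subseteq\{v_i\}$.

(e) For $i=1,\dots,s$, at an address $\alpha_i$, add

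$$(\beta_i+3)\times(p,\{g\}\cup\alpha_i,0)\qquad\text{and}\qquad 2\times\big(q,\{g\}\cup\alpha_i\cup(V\setminus\{v_i\}),1\big).$$

Suppose that $J$ contains a block. Counting singletons gives $SSE(J)\ge T$ in each of the following situations:

- whenever the cases in (b) have not yet been repeated;
- if $J\cap K\not\subseteq I$ and the cases in (c) have not yet been repeated;
- if $J$ contains a forbidden pair.

The last bound is permanent, as we never return to the addresses in (d). If $J\supseteq A$ contains no forbidden pair, the cases in (d) cost nothing, because they lie in pure bins of size at least two.

Next suppose that $J\not\supseteq K$. There are $x,x'$ that agree on $J\cap K$, with $\varphi(x)=0$ and $\varphi(x')=1$. Compare $(x,\{g\},0)$ with $(x',\{g,j\},1)$ and with $(x',\{g\}\cup V,1)$. This shows:

**(F3)** A set $J\not\supseteq K$ is dead unless it contains $A$ and at least one switch.

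#### Stage 3: Bringing in the rival

Consider the conforming cases $(x,\{j\},\varphi(x))$, for all $x$ and all $j\in A_{\varphi(x)}$. Add one copy of each, with all the failures before the successes. Then add further copies until there are $N$ of each. Finally, repeat each case of (b) once.

By (F1), the minimal error stays below $E<T$. Until we repeat the cases of (b), no minimizer contains a block. By (F3), every minimizer therefore contains $K$. In view of (F2), we need only check that the first copy of each case falls in a non-empty bin.

Consider this first pass. If $J\supseteq K\cup\{g\}$, each case added in this stage is either in a main bin or a singleton. Since the non-main bins of $K\cup\{g\}$ cost nothing, Lemma 1(c) gives $SSE(K\cup\{g\})\le SSE(J)$. The only possible empirical similarity that contains $g$ is thus $K\cup\{g\}$, and it puts the next case in a main bin.

Now let $J\supseteq K$ omit $g$. While failures are being added, $J$ has at least $N$ extra cases in the main bin of every $x$ with $\varphi(x)=0$. The set $K\cup\{g\}$ has at most $d<N$ extra cases in each of these bins, and none in its other main bins. Hence $J$ is not a minimizer. When a success $(x,\{j\},1)$ is added, its $J$-bin already contains $(x,\{g,j\},1)$.

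When we repeat the cases of (b), each minimizer contains $K$ or $A$, by (F3). If it contains $K$, (F2) applies. If it contains $A$, the bin consists of the earlier copy. So these cases are confirming too.

We claim that

$$R=I\cup\{g\}\cup A\cup\{v_0\}$$

is now the only minimizer. Its main bins contain only the cases of $B$. Its other bins are pure and have size at least two. In particular, $v_0$ separates the two outcomes of Stage 1 and the two outcomes in (e), while the twins in (c) agree on $I$. Hence $SSE(R)=\rho$.

Let $SSE(J)\le\rho$, and suppose first that $J\supseteq K$. By (c), $J$ contains neither block. Each of its main bins then includes at least $N$ cases from this stage, so Lemma 1(b) gives

$$SSE(J)\ge\sum_xS(a_x+N,b_x)>E-n^2/N>\rho .$$

Thus $J\not\supseteq K$. By (F3), $J$ contains $A$ and a switch. It also contains $g$: otherwise, for $x,x'$ as in (F3) and $j\in A_0$, the cases $(x,\{j\},0)$ and $(x',\{g,j\},1)$ would make it dead.

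By (d), $J$ has exactly one switch $v_i$. By (c), $J\cap K\subseteq I$, and then (2) and the choice of $I$ give $J\cap K=I$. If $i\ne0$, the cases at $\alpha_i$ form a bin with both outcomes, so $SSE(J)>\rho$. Hence $J=R$.

#### Stage 4: Using the rival

Add the following cases:

$$N\times(p,\{g,j\},1)\quad (j\in A),\qquad N\times(p,\{g\}\cup V,1),$$

$$\beta_i\times\big(p,\{g\}\cup\alpha_i\cup(V\setminus\{v_i\}),1\big)\quad(1\le i\le s).$$

These are the first non-conforming cases. Each lies in a pure $R$-bin that contains the same case with $q$ in place of $p$. Thus $SSE(R)$ stays at $\rho$. All the lower bounds used to show that $R$ is the only minimizer remain valid, so these cases are confirming.

Every set that omits an element of $A$, or omits all switches, is now dead: compare the new cases with $(p,\{g\},0)$. Every set that omits $g$ is dead as well: compare $(p,\{j\},0)$ with $(p,\{g,j\},1)$ for $j\in A_0$.

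Now repeat each case of (c) once. Since $SSE(R)$ remains $\rho<T$, every minimizer contains $A$. Each repetition falls in a non-empty pure bin with its own outcome, and is confirming.

From now on, the only sets that can have error below $T$ are the *candidates*

$$J(H,i)=H\cup\{g\}\cup A\cup\{v_i\},\qquad H\subseteq I_i,\quad 0\le i\le s .$$

The main bins of $J(H,i)$ currently cost $\sigma(H)$. Its other bins cost nothing, with one exception when $i\ge1$. This is the bin at $\alpha_i$ that contains the cases with fundamentals $p$, which we call its *reservoir*. It has $\beta_i+3$ failures and either $\beta_i$ or $\beta_i+2$ successes. By Lemma 1, its cost lies between $\beta_i/2$ and $\beta_i/2+2$.

#### Stage 5: A succession of similarity functions

Define two operations.

- To *dilute* $v_i$, for $i\ge1$, add $N\times(p,\{g\}\cup\alpha_i,0)$.
- To *retire* $v_i$, add $N\times\big(p,\{g\}\cup(V\setminus\{v_i\}),1\big)$.

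The rest of the agenda is as follows.

1. Add $2\times(p,\{u_0\},0)$ and $2\times(q,\{u_1\},1)$. Retire $v_0$.
2. For $i=1,\dots,r$ in turn, dilute $v_i$ and then retire it.
3. Add $N\times(x,\{u_0\},0)$ for every $x$ with $\psi(x)=0$. Dilute and retire $u_0$.
4. Add $N\times(x,\{u_1\},1)$ for every $x$ with $\psi(x)=1$. Dilute and retire $u_1$.

**Effects of the operations.** Under every candidate, a diluting case falls in a bin with a strict majority of failures. It leaves the errors of candidates with other switches unchanged. After $v_i$ is diluted, (2) and Lemma 1(b) give

$$SSE(J(H,i))>c+\beta_i-1.\tag{3}$$

Retiring $v_i$ makes every $J(H,i)$ dead, by comparison with $(p,\{g\},0)$. Under a candidate with a later switch, the retiring cases fall in the pure bin of $(p,\{g\}\cup V,1)$ and cost nothing.

Therefore, as long as the minimal error is below $T$, dilution is confirming. Retirement of $v_i$ is confirming if, in addition, the earlier switches have been retired and no minimizer contains $v_i$.

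**Upper bounds.** The four initial cases of step 1 add at most 1 to the cost of the main bins of $J(K,i)$, by Lemma 1(c). Hence, until $v_i$ is diluted,

$$SSE(J(K,i))\le c+\beta_i/2+3\qquad(1\le i\le r).\tag{4}$$

For the last three switches we claim that, until $v_i$ is diluted,

$$SSE(J(I_i,i))<n+\beta_i/2+2\qquad(r+1\le i\le s).\tag{5}$$

For $i=r+1$, the single main bin receives only successes. By Lemma 1(b), its cost is below the number of failures in $B$. The cases whose only label is $u_0$ form a pure bin of size at least two. The argument for $i=r+2$ is symmetric.

For $i=s$, the main bin of $x$ receives at most two new cases with outcome $1-\psi(x)$. It therefore has at most $a_x+2\le a_x+b_x$ such cases, and costs less than $a_x+b_x$. This proves (5).

The switch $v_s$ is never diluted, and $n+\beta_s/2+2<T$. Thus the minimal error stays below $T$, and all minimizers are candidates.

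**Verification of the steps.** In step 1, (4) gives

$$SSE(J(K,1))\le c+8\le c+2^{k+1}.$$

Every minimizer therefore contains $K$, and so contains none of $v_0,u_0,u_1$. The four initial cases fall in main bins and agree with their majorities. The retirement of $v_0$ is confirming as well.

For $1\le i<r$ we have $\beta_{i+1}/2+3=\beta_i-1$. By (3) and (4), no minimizer contains $v_i$ once it has been diluted. For $r\le i<s$, the same follows from (3) and (5), because $\beta_i\ge8n$ gives

$$n+\beta_{i+1}/2+2\le3n+\beta_i/2+2\le\beta_i-1 .$$

All retirements are thus confirming.

It remains to check the cases added at the beginning of steps 3 and 4. Let $v_i=u_y$ be the switch in question. Earlier switches have been retired. Candidates with later switches have reservoirs that cost at least $\beta_i/2+2n$. By (5), $J(\varnothing,i)$ is the only minimizer. It puts $(x,\{u_y\},y)$ in the pure bin started in step 1, so this case is confirming.

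**Conclusion.** At the end, every minimizer has the form $J(H,s)$. For each $x$, the main bin of $x$ includes $N$ cases with outcome $\psi(x)$, from step 3 or 4. A minimizer is not dead, so $\psi$ is constant on each of its main bins. Such a bin has at most $n+4<N$ cases with the opposite outcome. Hence every case $(x,\varnothing,\psi(x))$ is confirming.

Adding such cases preserves (5) for $i=s$, and with it the argument of the last paragraph. The agenda installs $\psi$. □

### Proof of Proposition 1

For an observed type $\tau$, let $n_\tau$ be its number of cases and $f_\tau$ its frequency of success. Let $f^J_\tau$ be the frequency in its $J$-bin, and let $Q(J)=\sum ab/(a+b)$ be the in-sample error of $J$. The decomposition of variance gives

$$Q(J)=Q(M)+\sum_\tau n_\tau(f_\tau-f^J_\tau)^2 .$$

If $J$ is a minimizer, Lemma 1(a) yields $Q(J)\le SSE(J)\le SSE(M)\le Q(M)+\frac32 2^m$. Hence

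$$\sum_\tau n_\tau(f_\tau-f^J_\tau)^2\le\tfrac32\,2^m.\tag{6}$$

If $J$ gave $y$ a probability of at most $1/2$ at the given type, that type would contribute at least $(a-b)^2/(4(a+b))$ to the sum. This contradicts (6).

A confirming agenda can therefore add only outcome $y$ at this type. Doing so increases $(a-b)^2/(a+b)$, so the hypothesis persists. □

### Proof of Corollary 1

By the law of large numbers and Lemma 1(a), $E/n\to\varepsilon$ and

$$\frac{\sigma(H)}n\ \to\ \varepsilon(1-\varepsilon)+(1-2\varepsilon)^2\,\omega(H),\qquad \omega(H)=\mathbb E\big[\operatorname{Var}(\varphi(x)\mid x^H)\big],$$

in probability. We have $\omega(K)=0$ and $\omega(H)>0$ for $H\ne K$. Also, $a_x/n\to(1-\varepsilon)2^{-k}$ and $b_x/n\to\varepsilon2^{-k}$. Hence $B$ establishes $\varphi$ with probability tending to 1.

The function $\omega$ is non-increasing under inclusion, and $\omega(K\setminus\{j\})$ is one quarter of the influence of $j$. Thus every rival has $\omega\ge\eta/4$. If $\eta<1$, equality is attained by dropping a least influential variable, which is not decisive. If $\eta=1$, it is attained by the rival $\varnothing$.

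The best rival's limiting error is therefore below $\varepsilon$ exactly when $(1-2\varepsilon)^2\eta/4<\varepsilon^2$, that is, when $\varepsilon>\varepsilon^*$. It is above $\varepsilon$ when $\varepsilon<\varepsilon^*$. Theorem 1 now gives all the claims except the lower bound.

For that bound, note that $(a_x-b_x)^2/(a_x+b_x)$ is asymptotic to $(1-2\varepsilon)^2n/2^k$ at every $x$, and apply Proposition 1 with $m=k+|Z|$. □

### Proof of Theorem 2

Call a type *recurrent* if it occurs infinitely often, and *unsettled* if it occurs infinitely often with each outcome. Suppose that an unsettled type exists.

By Proposition 1, the counts at every unsettled type satisfy $(a-b)^2\le6\cdot2^m(a+b)$ at all times. Its frequency of success thus tends to $1/2$. At every other recurrent type, the frequency tends to 0 or 1.

Let $\mathcal J$ be the family of sets that are empirical similarities infinitely often. By (6), no bin of a set in $\mathcal J$ contains two recurrent types with different limiting frequencies. Choose a date after which all empirical similarities belong to $\mathcal J$, only recurrent types occur, and the outcome at each recurrent type that is not unsettled is constant.

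Let $N_t$ be the number of cases of unsettled types at date $t$, and define

$$\Phi_t=\min_JSSE_t(J)-N_t/4 .$$

The minimal error is at least $Q(M)$. Each observed unsettled type contributes

$$\frac{ab}{a+b}=\frac{a+b}4-\frac{(a-b)^2}{4(a+b)}\ge\frac{a+b}4-\tfrac32\,2^m$$

to $Q(M)$. Hence $\Phi_t$ is bounded below.

At each date after the chosen one, select an empirical similarity $J$. The increase in the minimal error is at most the increase in $SSE(J)$. This is $S(a+1,b)-S(a,b)$, where $a>b$ are the counts in the bin of the new case.

If the new case is of an unsettled type, its bin contains only unsettled and non-recurrent types. Its size is thus at most $N_t+C$, for a constant $C$. By Lemma 1(c),

$$\Phi_{t+1}-\Phi_t\le-\frac1{4(N_t+C)} .$$

Since $N_t$ increases by one at each such date, these bounds sum to $-\infty$.

At any other date, the bin is one that receives a single outcome from the chosen date onward. For each such pair of a set $J$ and a bin, $b$ is fixed, while $a$ takes a different value at each use. By Lemma 1(b,c), the positive parts of its increments sum to at most $b$. There are finitely many such pairs. Hence $\Phi_t\to-\infty$, a contradiction. □

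### Proof of Proposition 2

Let $d=\lceil\log_2L\rceil+2$, so that $2^d-d-1\ge2L$. Let $Z=\{z_1,\dots,z_d\}$, $N=2L^2$, and $c=S(L,W)$. Then $c<W\le L-1$.

**Step 1.** Present the type $(1,\varnothing)$ $N$ times. By (1), $S(a+1,L)-S(a,L)$ decreases in $a$. At $a=L-1$, with $t=2L-1$, it equals

$$\frac14\Big(1+\frac3t+\frac1{t^2}-\frac2{t-1}\Big)>\frac14 .$$

Hence $S(L,W+1)>c+1/4$, as in Proposition 2 of Argenziano and Gilboa (2018a). Throughout this step, therefore, $SSE(\varnothing)>c+1/4\ge SSE(\{1\})$. The labels are constant, so $\{1\}$ is the only empirical similarity, and all these cases succeed. From then on, every set that omits variable 1 has error at least $S(L,W+N)>L-1/2>c+1/4$.

**Step 2.** For $j=1,\dots,d$, present $(0,\{z_j\})$ twice and then $(1,\{z_j\})$ $N$ times. We verify inductively that all these cases fail.

During round $j$, the set $J_j=\{1,z_1,\dots,z_j\}$ has error at most $c+1/4$, so every minimizer contains variable 1. Its bins with $x=0$ are empty or have a majority of failures. The first two cases therefore fail.

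After these two cases, $SSE(J_j)=c$, and every set that omits $z_j$ has a larger error. The first case of type $(1,\{z_j\})$ thus falls in an empty bin, and fails. Thereafter, a set that contains variable 1 but omits $z_j$ has a bin with $x=1$ and both outcomes. Its error is at least $c+1/2$. Every minimizer therefore contains $z_j$, and the remaining copies fail too. At the end of the round, any set that omits $z_j$ has error at least $N/2$, permanently.

**Step 3.** For every $U\subseteq Z$ with $|U|\ge2$, present $(0,U)$ and then $(1,U)$, once each. Throughout, $SSE(Z)<L+1/4<N/2$, so every minimizer contains $Z$. Each new case falls in a bin that is empty or contains only failures, and so it fails.

At the end, $SSE(Z)<L$, whereas

$$SSE(\{1\}\cup Z)=c+\tfrac12(2^d-d-1)>L .$$

Thus $Z$ is the only minimizer. It pools both unlabeled types in a bin with $L$ failures and more than $N$ successes. Further unlabeled successes keep $SSE(Z)$ below $L$ and do not lower the errors of the other sets. The convention $\psi\equiv1$ is installed. □

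## 6 References

Argenziano, R. and I. Gilboa (2018a), "Learning What is Similar: Precedents and Equilibrium Selection", working paper.

Argenziano, R. and I. Gilboa (2018b), "Second-Order Induction: Uniqueness and Complexity", working paper.

Argenziano, R. and I. Gilboa (2023), "Similarity Nash Equilibria in Statistical Games", *American Economic Journal: Microeconomics*, **15**(3): 354–386.

Baker, S. and C. Mezzetti (2020), "Analogical Persuasion", working paper.

Carlini, N. (2021), "Poisoning the Unlabeled Dataset of Semi-Supervised Learning", *USENIX Security Symposium*; arXiv:2105.01622.

Dutz, M., H. Shao, A. Blum, and A. Cohen (2026), "A Machine Learning Theory Perspective on Strategic Litigation", *Symposium on Foundations of Responsible Computing*, LIPIcs **368**, Article 19; arXiv:2506.03411.

Gilboa, I., O. Lieberman, and D. Schmeidler (2006), "Empirical Similarity", *Review of Economics and Statistics*, **88**: 433–444.

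McKelvey, R. D. (1976), "Intransitivities in Multidimensional Voting Models and Some Implications for Agenda Control", *Journal of Economic Theory*, **12**: 472–482.

Spiegler, R. and S. Waizmann (2026), "Cross-Validation Equilibrium", arXiv:2606.12571.

Xiao, H., B. Biggio, G. Brown, G. Fumera, C. Eckert, and F. Roli (2015), "Is Feature Selection Secure against Training Data Poisoning?", *International Conference on Machine Learning*; arXiv:1804.07933.
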